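# An exchange condition and the sharp Lipschitz bound in nonsmooth nonconvex semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric semi-infinite problems with a compact index set over an arbitrary closed set $\Omega\subset\mathbb R^n$. The data are uniformly locally Lipschitz in the decision variable. The constraints are Lipschitz in the parameter, with constant $\hbar$, and continuous in the index at the reference point. From $\Omega$ and the limiting generalized gradients at a reference solution we define a number $\gamma\in[0,\infty]$. If $\gamma>0$ and the solution map is inner semicontinuous, then it is locally single-valued and pseudo-Lipschitz with modulus at most $\hbar/\gamma$. Neither prox-regularity nor a constraint qualification is needed. This is best possible in the class of parametric problems with the same nominal data and no larger gradient sets: the bound is attained, and if $\gamma=0$ some one-parameter problem in the class has an inner semicontinuous solution map with no continuous local selection. We compute $\gamma$ from normal cones when $\Omega$ is subsmooth and a constraint qualification holds. We also give a point-based test for $\gamma>0$ when $\Omega$ is locally a finite union of polyhedra and there are finitely many polyhedral active gradient sets. The stability theorem of Huy, Wong and Yao is a special case.

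*2020 Mathematics Subject Classification.* 90C31, 90C34, 49J52, 49J53.

*Key words and phrases.* Semi-infinite optimization, pseudo-Lipschitz property, Nürnberger condition, Lipschitz modulus, subsmooth set.

## 1. Introduction

Let $P$ be a metric space, $X=\mathbb R^n$, $\Omega\subset X$ a closed set and $T$ a nonempty compact metric space. For functions $f,g_t\colon P\times X\to\mathbb R$ consider the family of problems

$$\min f(p,x)\quad\text{subject to}\quad x\in G(p):=\{x\in\Omega\mid g_t(p,x)\le0,\ t\in T\}.\tag{1.1}$$

Let $S(p)$ be its set of global solutions, and fix $\bar x\in S(\bar p)$. We ask when first-order information at $(\bar p,\bar x)$ guarantees that $S$ is pseudo-Lipschitz in the sense of Aubin [1], and with which constant.

The known first-order answers go back to a condition of Nürnberger [17]: a constraint qualification holds, and every Karush–Kuhn–Tucker (KKT) representation uses at least $n$ constraints. For tilt and right-hand side perturbations, Cánovas, Klatte, López and Parra [8] proved that this condition is sufficient for convex problems and necessary for linear ones. Bounds and formulas for the modulus under it are given in [6, 7], and convex quadratic programs with finitely many constraints are treated without it in [5]. Convex function perturbations and nonconvex vector problems are studied in [13] and [11]. A different line of work uses second-order information on smooth or prox-regular data; see [4, 14, 15, 19].

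The result closest to ours is due to Huy, Wong and Yao [12, Theorem 4.2]. They assume that the data are Lipschitz in $(p,x)$, that their subdifferentials are upper semicontinuous, and that the data and $\Omega$ are prox-regular. Under a constraint qualification and a Nürnberger condition, they conclude that $S$ is pseudo-Lipschitz whenever it is inner semicontinuous. As Corollary 5.5 shows, these hypotheses can hold only at interior points of $\Omega$.

We keep only the Lipschitz and continuity assumptions (B1)–(B3) of Section 2. The remaining hypotheses are replaced by one *exchange condition*. Roughly, it asks that for any two points of $\Omega$ near $\bar x$ there be a third point at which the objective and each active constraint are, to first order, lower than at one of the two. Theorem 4.2 shows that this condition is necessary and sufficient for the conclusion of [12] to hold throughout the class of families with the same nominal problem and no larger gradient sets. It also identifies the largest Lipschitz modulus in that class. Necessity refers to the class: an individual family may be stable without the condition (Example 4.7).

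For subsmooth sets, which include all prox-regular sets, and under the constraint qualification of [12], we express this largest modulus through normal cones. On a $C^1$ manifold of dimension $m\geq 1$, under the same qualification, the exchange condition is exactly the Nürnberger condition with $m$ in place of $n$, although the data are merely Lipschitz.

Several classical ideas enter. The exchange condition resembles Fan's convexlike property [10]. Our extremal problems use McShane-type extensions [16] and continuous majorants of upper semicontinuous maps [2]. Convexity of generalized gradients replaces prox-regularity, much as it replaces smoothness in Clarke's inverse function theorem [9].

Section 2 fixes notation and assumptions. Section 3 gives a necessary optimality condition involving two points. Section 4 contains the main theorem and examples, and Section 5 treats special classes of sets.

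## 2. Basic definitions and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,\rho)$ for closed balls and $\mathbb B$ for the unit ball. The convex hull and convex conical hull are denoted by $\operatorname{co}$ and $\operatorname{cone}$, with $\operatorname{co}\emptyset=\emptyset$ and $\operatorname{cone}\emptyset=\{0\}$. The polar of a cone $K$ is $K^\circ$.

Let $N(x;\Omega)$ be the limiting normal cone, $N^C(x;\Omega)=\operatorname{cl}\operatorname{co}N(x;\Omega)$ the Clarke normal cone, and $\partial^C$ the Clarke generalized gradient. If a locally Lipschitz function $\varphi$ has a local minimum on $\Omega$ at $x$, then [18, Theorem 8.15]

$$0\in\partial^C\varphi(x)+N(x;\Omega).\tag{2.1}$$

The generalized gradient of a finite maximum lies in the convex hull of those of the active functions [9, Proposition 2.3.12].

Let $\sigma$ be the support function of a compact convex set $C$. We say that $\varphi$ is *dominated by $\sigma$ on $W$* if
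$$\varphi(z)-\varphi(x)\le\sigma(z-x)\qquad(x,z\in W).$$
For open convex $W$, Lebourg's mean value theorem [9, Theorem 2.3.7] shows that this holds exactly when $\varphi$ is Lipschitz and $\partial^C\varphi\subset C$ on $W$. Domination by $\sigma$ is preserved by maxima, minima, convex combinations and addition of constants. Each function $\sigma(\cdot-x)$ is dominated by $\sigma$.

Adjoin an isolated index $0$ to $T$ and put $I=T\cup\{0\}$. Set
$$h_0=f-f(\bar p,\bar x),\qquad h_t=g_t,\qquad \bar h_i=h_i(\bar p,\cdot),$$
$$\bar T=\{t\in T\mid\bar h_t(\bar x)=0\},\qquad\bar I=\bar T\cup\{0\}.$$
Throughout the paper $\bar x\in S(\bar p)$, and the following hold for some open neighborhoods $V$ of $\bar p$ and $U$ of $\bar x$ and constants $L\ge1$, $\hbar>0$:

- **(B1)** $h_i(p,\cdot)$ is $L$-Lipschitz on $U$ for all $i\in I$ and $p\in V$;
- **(B2)** $|g_t(p,x)-g_t(q,x)|\le\hbar\,d(p,q)$ for all $t\in T$, $p,q\in V$ and $x\in U$;
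- **(B3)** $t\mapsto g_t(\bar p,\bar x)$ is continuous.

The *gradient sets* of the family are

$$C_i:=\operatorname{co}\operatorname*{Lim\,sup}_{(j,p,x)\to(i,\bar p,\bar x)}\partial_x^Ch_j(p,x),\qquad i\in I,\tag{2.2}$$

where constant sequences are allowed in the outer limit. If the generalized gradients are upper semicontinuous at $(i,\bar p,\bar x)$, then $C_i=\partial^C\bar h_i(\bar x)$. In all cases $C_i$ is a nonempty compact convex subset of $L\mathbb B$. A diagonal argument and Carathéodory's theorem show that $i\mapsto C_i$ has closed graph, so it is upper semicontinuous. For $J\subset I$ and $\varepsilon\ge0$ put

$$C_J:=\bigcup_{i\in J}C_i,\qquad\sigma_i^\varepsilon(v):=\max_{u\in C_i}\langle u,v\rangle+\varepsilon|v|.$$

**Proposition 2.1.** *Let $\varepsilon>0$.*

(a) *For each $i\in I$ there is a ball around $\bar x$ on which $h_j(p,\cdot)$ is dominated by $\sigma_i^\varepsilon$ for all $(j,p)$ near $(i,\bar p)$.*

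(b) *There are $\rho,c>0$ such that the following hold on $\mathbb B(\bar x,\rho)$ whenever $d(p,\bar p)\le\rho$. The function $f(p,\cdot)$ is dominated by $\sigma_0^\varepsilon$. For every $s\in T$, either $g_s(p,\cdot)\le-c$, or $g_s(p,\cdot)$ is dominated by $\sigma_t^\varepsilon$ for some $t\in\bar T$.*

*Proof.* By (2.2) and boundedness, $\partial_x^Ch_j(p,x)\subset C_i+\varepsilon\mathbb B$ near $(i,\bar p,\bar x)$. This gives (a). Cover the compact set $\bar T$ by finitely many of the open index neighborhoods that (a) provides at points of $\bar T$. Outside their union, $g_s(\bar p,\bar x)\le-2c$ for some $c>0$ by (B3). Now (B1) and (B2) give (b). □

## 3. A two-point necessary optimality condition

**Definition 3.1.** Let $\varepsilon>0$ and $\delta\ge0$. A point $z$ is an *$(\varepsilon,\delta)$-exchange point* for the ordered pair $(x,y)$ if

$$\sigma_0^\varepsilon(z-x)<0\quad\text{and}\quad\min\{\sigma_t^\varepsilon(z-x),\ \sigma_t^\varepsilon(z-y)+\delta\}<0\quad\text{for all }t\in\bar T.$$

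The property persists when $\varepsilon$ or $\delta$ is decreased.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $\rho>0$ with the following property. If $p,q$ are within $\rho$ of $\bar p$, and $x\in S(p)$ and $y\in G(q)$ lie in $\mathbb B(\bar x,\rho)$, then $(x,y)$ has no $(\varepsilon,\hbar d(p,q))$-exchange point in $\Omega\cap\mathbb B(\bar x,\rho)$.*

*Proof.* Take $\rho$ from Proposition 2.1(b), small enough for (B2) to apply, and suppose $z$ is such a point. Then $f(p,z)<f(p,x)$. For $s\in T$, either $g_s(p,z)\le-c$, or there is $t\in\bar T$ with
$$g_s(p,z)\le\min\{g_s(p,x)+\sigma_t^\varepsilon(z-x),\ g_s(p,y)+\sigma_t^\varepsilon(z-y)\}.$$
The right side is negative, since $g_s(p,x)\le0$ and $g_s(p,y)\le\hbar d(p,q)$. Thus $z\in G(p)$, which contradicts $x\in S(p)$. □

The case $x=y=\bar x$ yields the usual multiplier rule; compare [12, Theorem 3.2].

**Corollary 3.3.** *Suppose that*

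$$0\notin\operatorname{co}C_{\bar T}+N(\bar x;\Omega).\tag{CQ}$$

*Then $0\in C_0+\operatorname{cone}C_{\bar T}+N(\bar x;\Omega)$, and $\bar x$ is a limit of points $z\in\Omega$ with $\sup_tg_t(\bar p,z)<0$.*

*Proof.* Let $J\subset I$ be nonempty and compact with $0\notin\operatorname{co}C_J+N(\bar x;\Omega)$. This set is closed, so it misses $\varepsilon\mathbb B$ for some $\varepsilon>0$. By (2.1), there are $z\in\Omega$ arbitrarily near $\bar x$ with $\max_{i\in J}\sigma_i^\varepsilon(z-\bar x)<0$.

Theorem 3.2 excludes this for $J=\bar I$. Hence $0\in\operatorname{co}C_{\bar I}+N(\bar x;\Omega)$, and (CQ) makes the weight of $C_0$ positive. Taking $J=\bar T$ and using Proposition 2.1(b) gives the second claim, which is trivial if $\bar T=\emptyset$. □

## 4. Sharp pseudo-Lipschitz property of the solution map

The map $S$ is *inner semicontinuous* at $(\bar p,\bar x)$ if $\operatorname{dist}(\bar x,S(p))\to0$ as $p\to\bar p$. It is *pseudo-Lipschitz* there if, for some $\ell$,
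$$\operatorname{dist}(y,S(p))\le\ell\,d(p,q)$$
for all $p,q$ near $\bar p$ and all $y\in S(q)$ near $\bar x$. The infimum of such $\ell$ is $\operatorname{lip}S(\bar p,\bar x)$. A pseudo-Lipschitz map is inner semicontinuous.

**Definition 4.1.** Put
$$\Psi^\varepsilon(x,y,z):=\max_{i\in\bar I}\min\{\sigma_i^\varepsilon(z-x),\sigma_i^\varepsilon(z-y)\}.$$
The *exchange condition* is:

> **(E)** There is $\varepsilon>0$ such that, for every $\rho>0$ and all distinct $x,y\in\Omega$ sufficiently close to $\bar x$, some $z\in\Omega\cap\mathbb B(\bar x,\rho)$ satisfies $\Psi^\varepsilon(x,y,z)<-\varepsilon|x-y|$.

The *exchange constant* $\gamma\in[0,\infty]$ is the supremum of the numbers $\kappa>0$ with the following property, where $\sup\emptyset=0$:

> **(E$_\kappa$)** There is $\varepsilon>0$ such that, for every $\rho>0$ and all distinct $x,y\in\Omega$ sufficiently close to $\bar x$, one of the pairs $(x,y)$, $(y,x)$ has an $(\varepsilon,\kappa|x-y|)$-exchange point in $\Omega\cap\mathbb B(\bar x,\rho)$.

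The required closeness may depend on $\rho$. Both notions depend only on the sets $C_i$, $i\in\bar I$, and on $\Omega$ near $\bar x$. Property (E$_\kappa$) holds for all $\kappa\in(0,\gamma)$.

Consider another family of the form (1.1), with the same $\Omega$, $T$ and $\bar x$ but with its own parameter space and reference parameter. We call it *admissible* if it has the same data at its reference parameter, satisfies (B1) and (B2) with some constants, and has gradient sets contained in the $C_i$. The given family is admissible. Stability properties are always understood at the reference point.

**Theorem 4.2.** *Let $\Omega$ be closed, let $\bar x\in S(\bar p)$, and assume* (B1)–(B3).

(a) *If $0<\kappa<\gamma$, there are neighborhoods $V'$ of $\bar p$ and $U'$ of $\bar x$ such that*

$$|x-y|\le\frac\hbar\kappa\,d(p,q)\quad\text{for }p,q\in V',\ x\in S(p)\cap U',\ y\in S(q)\cap U'.\tag{4.1}$$

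*Hence, if $\gamma>0$ and $S$ is inner semicontinuous, then $S$ has a single-valued Lipschitz localization and*
$$\operatorname{lip}S(\bar p,\bar x)\le\hbar/\gamma.$$
*The same holds for every admissible family, with its own constant $\hbar$.*

(b) *The following are equivalent:*

- (i) *condition* (E) *holds;*
- (ii) *$\gamma>0$;*
- (iii) *the solution map of every admissible family is pseudo-Lipschitz whenever it is inner semicontinuous.*

*If they fail, there is an admissible family with $P=\mathbb R$, all of whose data are Lipschitz in $(p,x)$ near the reference point, such that the solution map is inner semicontinuous, is not pseudo-Lipschitz, and has no continuous selection on any neighborhood of the reference parameter.*

(c) *If $0<\gamma<\infty$, there is an admissible family with $\hbar=1$ and $P$ a compact subset of $\mathbb R$ whose solution map has modulus exactly $1/\gamma$.*

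Part (a) requires no Lipschitz dependence of the objective on $p$.

For (b) and (c) we need a lemma that inserts a prescribed local problem into the nominal one without enlarging the gradient sets. Put $\varepsilon_k=1/k$. Choose a finite cover of $T$ by open balls $O_l$ of radius $\varepsilon_k$ and a subordinate partition of unity $(\psi_l)$, and set
$$\tau_0^k=\sigma_0^{\varepsilon_k},\qquad\tau_t^k=\sum_l\psi_l(t)\sup_{s\in O_l}\sigma_s^{\varepsilon_k}.$$
These functions are sublinear, $(L+1)$-Lipschitz and continuous in the index, and $\tau_i^k\ge\sigma_i^{\varepsilon_k}$. Given $i\in I$ and $\eta>0$, upper semicontinuity of $C_i$ gives

$$\tau_j^k+4\varepsilon_k|\cdot|\le\sigma_i^\eta\quad\text{for all $j$ near $i$ and all large }k.\tag{4.2}$$

Let $(\rho_k)$ be a decreasing positive sequence with

$$\mathbb B(\bar x,\rho_k)\subset U,\qquad(L+1)\sqrt{\rho_k}\le\tfrac12,\qquad\beta_k:=(2L+6)\rho_k\le2^{-k-3}.\tag{4.3}$$

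A *model of level $k$* is a system $a=(a_i)_{i\in I}$ of functions on $X$ such that $a_i$ is dominated by $\tau_i^k+4\varepsilon_k|\cdot|$ and $|a_i(\bar x)|\le\rho_k^2$. For such a model define
$$\omega_k(z)=\min\{\beta_k,\ \sqrt{\rho_k}\,(|z-\bar x|-\rho_k/2)\},\qquad\hat a_i=\max\big\{\bar h_i+\omega_k,\ \min\{a_i,\bar h_i+\beta_k\}\big\}.$$

**Lemma 4.3.** *For models $a,b$ of level $k$:*

1. *$|\hat a_i-\bar h_i|\le\beta_k$ and $|\hat a_i-\hat b_i|\le|a_i-b_i|$ on $X$;*
2. *$\hat a_i\ge a_i$ on $\mathbb B(\bar x,\rho_k)$ if $i\in\bar I$;*
3. *$\hat a_i\ge\bar h_i+2\rho_k^2$ outside $\mathbb B(\bar x,\rho_k)$;*
4. *$\hat a_i\le\max\{a_i,0\}$ on $\mathbb B(\bar x,\rho_k^2)$;*
5. *$\hat a_i$ is $(L+5)$-Lipschitz on $U$. Given $i$ and $\eta>0$, there is a ball around $\bar x$ on which $\hat a_j$ is dominated by $\sigma_i^\eta$ for all $j$ near $i$ and all models of sufficiently high level.*

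*Proof.* Item 1 follows from $|\omega_k|\le\beta_k$ and the form of $\hat a_i$. For $i\in\bar I$, on $\mathbb B(\bar x,\rho_k)$ we have $a_i\le(L+6)\rho_k$ and $\bar h_i\ge-L\rho_k$. Thus $a_i\le\bar h_i+\beta_k$ there, which gives item 2. Outside this ball $\omega_k\ge\rho_k^{3/2}/2\ge2\rho_k^2$, which gives item 3. On $\mathbb B(\bar x,\rho_k^2)$,
$$\bar h_i+\omega_k\le(L+1)\rho_k^2-\rho_k^{3/2}/2\le0,$$
which gives item 4. Item 5 follows from Proposition 2.1(a), (4.2), and the fact that $\omega_k$ is $\sqrt{\rho_k}$-Lipschitz. □

*Proof of Theorem 4.2.* **(a)** Take $\varepsilon$ from (E$_\kappa$) and $\rho$ from Theorem 3.2. Let $V'$ be the $\rho$-ball around $\bar p$, and let $U'\subset\mathbb B(\bar x,\rho)$ be a neighborhood on which (E$_\kappa$) applies with this $\rho$. If (4.1) fails, then $x\ne y$ and one of $(x,y)$, $(y,x)$ has an $(\varepsilon,\hbar d(p,q))$-exchange point in $\Omega\cap\mathbb B(\bar x,\rho)$. This contradicts Theorem 3.2.

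Inner semicontinuity makes $S(p)\cap U'$ nonempty for $p$ near $\bar p$, and the remaining claims for $S$ follow. Shrinking the gradient sets cannot decrease $\gamma$, so they also hold for every admissible family.

**(b)** If $\Psi^\varepsilon(x,y,z)<-\varepsilon|x-y|$, then $z$ is an $(\varepsilon,\varepsilon|x-y|)$-exchange point for $(x,y)$ or for $(y,x)$. So (i) implies (ii), and (ii) implies (iii) by (a). Assume now that (E) fails. We construct the family described in the theorem, using the fact that $\bar x\in S(\bar p)$ implies

$$\sup_{i\in I}\bar h_i\ge0\quad\text{on }\Omega.\tag{4.4}$$

*Step 1: models whose minimizers jump.* There are radii satisfying (4.3) and distinct points $x_k,y_k\in\Omega\cap\mathbb B(\bar x,\rho_k^3)$ such that, with $r_k=|x_k-y_k|$,

$$\Psi^{\varepsilon_k}(x_k,y_k,\cdot)\ge-\varepsilon_kr_k\quad\text{on }\Omega\cap\mathbb B(\bar x,\rho_k).\tag{4.5}$$

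For $s\in[-r_k,r_k]$ and $s^\pm=\max\{\pm s,0\}$, put
$$a_i^{k,s}(z)=\min\{\tau_i^k(z-x_k),\tau_i^k(z-y_k)\}+4\varepsilon_k\min\{|z-x_k|+s^+,\ |z-y_k|+s^-\}.$$
This is a model of level $k$, since $|a_i^{k,s}(\bar x)|\le(L+5)\rho_k^3\le\rho_k^2$. All its functions are nonpositive at $x_k$ if $s\le0$, and at $y_k$ if $s\ge0$. By Lemma 4.3(4), the set
$$Z^{k,s}=\{z\in\Omega\mid\hat a_i^{k,s}(z)\le0\text{ for all }i\in I\}$$
is nonempty. It lies in $\mathbb B(\bar x,\rho_k)$ by (4.4) and Lemma 4.3(3). By (4.5) and Lemma 4.3(2), its points satisfy
$$\min\{|z-x_k|+s^+,\ |z-y_k|+s^-\}\le r_k/4.$$
Therefore

$$Z^{k,s}\subset\mathbb B(x_k,r_k/4)\cup\mathbb B(y_k,r_k/4).\tag{4.6}$$

For $s=-r_k$ the set lies in the first ball, and for $s=r_k$ in the second.

*Step 2: joining the models.* Measure distances between systems by the supremum over $I\times X$. The arc $s\mapsto\hat a^{k,s}$ is $4\varepsilon_k$-Lipschitz. Assign it a parameter interval of length $8\varepsilon_kr_k$. Join $\hat a^{k,r_k}$ to $\hat a^{k+1,-r_{k+1}}$ by a segment, and assign it an interval of length $2\beta_k$. These lengths have a finite sum $p_0$.

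Traverse the arcs and segments in order as $p$ decreases from $p_0$ to $0$. This defines a system $\Gamma(p)$ for $0<p\le p_0$. Put $\Gamma(p)=\bar h$ for $p\le0$ and $\Gamma(p)=\Gamma(p_0)$ for $p\ge p_0$. By Lemma 4.3(1), $\Gamma$ is $1$-Lipschitz on $\mathbb R$. So is
$$m(p):=\inf_{z\in\Omega}\sup_{i\in I}\Gamma_i(p)(z),$$
and $m(p)=0$ for $p\le0$. With reference parameter $0$, define
$$\tilde f(p,\cdot)=\Gamma_0(p)+f(\bar p,\bar x),\qquad\tilde g_t(p,\cdot)=\Gamma_t(p)-m(p).$$
These functions are uniformly Lipschitz on $\mathbb R\times U$. The family is admissible by Lemma 4.3(5), because convex combinations preserve domination. Denote its solution map by $\tilde S$.

*Step 3: the solutions.* Let $p$ belong to the interval of the $k$-th arc or of the following segment. By Lemma 4.3(3) and (4), there is $\eta>0$ such that, for all $i$,
$$\Gamma_i(p)(\bar x)\le\eta,\qquad\Gamma_i(p)\ge\bar h_i+2\eta\quad\text{outside }\mathbb B(\bar x,\rho_k).$$
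In view of (4.4), the infimum $m(p)$ is attained on a nonempty compact set $M(p)\subset\mathbb B(\bar x,\rho_k)$. This set consists exactly of the feasible points with $\Gamma_0(p)\le m(p)$. Hence
$$\emptyset\ne\tilde S(p)\subset M(p).$$
Since also $\bar x\in\tilde S(p)$ for $p\le0$, the map $\tilde S$ is inner semicontinuous.

On the $k$-th arc, $M(p)\subset Z^{k,s}$. A selection of $\tilde S$ on its interval stays in the two disjoint balls of (4.6) and meets both, so it is discontinuous. The solution sets at the two ends are at distance at least $r_k/2$, while the parameters differ by $8\varepsilon_kr_k$. Thus $\tilde S$ is not pseudo-Lipschitz.

**(c)** Property (E$_\kappa$) fails for $\kappa_k=\gamma+\varepsilon_k$. So there are radii satisfying (4.3) and distinct $x_k,y_k\in\Omega\cap\mathbb B(\bar x,\rho_k^3)$ such that neither ordering of $x_k,y_k$ has an $(\varepsilon_k,\kappa_kr_k)$-exchange point in $\Omega\cap\mathbb B(\bar x,\rho_k)$, where $r_k=|x_k-y_k|$. Put

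$$\begin{aligned}a_0^k(z)&=\tau_0^k(z-x_k)+\varepsilon_k|z-x_k|,\\a_t^k(z)&=\min\{\tau_t^k(z-x_k),\ \tau_t^k(z-y_k)+\kappa_kr_k\}+\varepsilon_k|z-x_k|,\end{aligned}\tag{4.7}$$

and define $b^k$ by interchanging $x_k$ and $y_k$. Then

$$a_i^k(x_k)\le0,\qquad\max_{i\in\bar I}a_i^k\ge\varepsilon_k|\cdot-x_k|\ \text{ on }\Omega\cap\mathbb B(\bar x,\rho_k),\tag{4.8}$$

the same holds for $b^k$ and $y_k$, and

$$|a_t^k-b_t^k|\le\delta_k:=(\gamma+2\varepsilon_k)r_k\qquad(t\in T).\tag{4.9}$$

Once $\rho_k$ is fixed, $x_k$ and $y_k$ can be taken arbitrarily near $\bar x$. We may therefore assume that $a^k,b^k$ are models of level $k$ and that $\delta_k\le2^{-k-2}$.

By (4.4), (4.8) and Lemma 4.3, $x_k$ is the only point of $\Omega$ at which all $\hat a_i^k$ are nonpositive. It is thus the unique minimizer of $\hat a_0^k$ on $\Omega$ subject to $\hat a_t^k\le0$, $t\in T$. The same holds for $y_k$ and $\hat b^k$.

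Let $P=\{0\}\cup\{2^{-k},2^{-k}+\delta_k\mid k\ge1\}$. Assign to these parameters the systems $\bar h$, $\hat a^k$ and $\hat b^k$, respectively, adding $f(\bar p,\bar x)$ to the objectives. Parameters of levels $k<l$ are at distance at least $\frac38\,2^{-k}\ge\beta_k+\beta_l$. Together with (4.9) and Lemma 4.3, this shows that the family is admissible with $\hbar=1$. Its solution map is inner semicontinuous and has modulus at least $\lim r_k/\delta_k=1/\gamma$. Part (a) gives equality. □

If the nominal constraints are continuous in $t$ for every $x$, then so are all the constraints constructed above.

For local solutions, inner semicontinuity follows from a Slater-type condition.

**Corollary 4.4.** *Let $\gamma>0$ and let $f$ be continuous on $V\times U$. Suppose that $\bar x$ is a limit of points $z\in\Omega$ with $\sup_tg_t(\bar p,z)<0$, as is the case under* (CQ). *Then, for every small $\rho>0$, the solution map $S_\rho$ of* (1.1) *with $\Omega$ replaced by $\Omega\cap\mathbb B(\bar x,\rho)$ is single-valued and Lipschitz near $\bar p$.*

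*Proof.* By (4.1), $S_\rho(\bar p)=\{\bar x\}$ for small $\rho$. Each of the points $z$ in this ball remains feasible for $p$ near $\bar p$, so $S_\rho(p)\ne\emptyset$ by compactness. Any cluster point $x$ of solutions as $p\to\bar p$ is feasible for $\bar p$ and satisfies $f(\bar p,x)\le f(\bar p,z)$ for all these $z$. Hence $x=\bar x$. Apply Theorem 4.2(a) to the localized family, which has the same $\gamma$. □

In the following examples $X=\mathbb R^2$ and $(\bar p,\bar x)=(0,0)$.

**Example 4.5** (stability without (CQ)). Let $\Omega=(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R_+)$ and $f=x_1+x_2$, with one constraint $g=p-x_1$. The set $\Omega$ is not prox-regular at $0$, and (CQ) fails because $(1,0)\in N(0;\Omega)$.

For $x=(0,s)$ with $s>0$, the point $(s/2,0)$ is an $(\varepsilon,\delta)$-exchange point for $(x,y)$ for all $y$, all $\delta$ and all $\varepsilon<1/\sqrt5$. For $x,y$ on the horizontal axis with $y_1<x_1$, a point slightly to the left of $x$ is an exchange point whenever $\delta<(1-\varepsilon)|x-y|$. Thus $\gamma\ge1$. Since $S(p)=\{(p,0)\}$, Theorem 4.2(a) gives $\gamma=1$.

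**Example 4.6** (the objective's subdifferential must be convexified). Let $\Omega=P=\mathbb R^2$ and
$$f=x_2-|x_1|+p_1x_1,\qquad g_1=-x_2,\qquad g_{2,3}=\pm2x_1-x_2-p_2.$$
The limiting subdifferential of $f(0,\cdot)$ at $0$ is $\{(\pm1,1)\}$, and neither vector is parallel to a constraint gradient. All hypotheses of [12, Theorem 4.2] hold except prox-regularity of $f$.

Let $|p_1|<1$. For $p_2\le0$ the solution is $(0,-p_2)$. For $p_2>0$ the solutions lie in $\{(\pm p_2/2,0)\}$ and switch when $p_1$ changes sign. So $S$ is inner semicontinuous but not pseudo-Lipschitz. Prox-regularity therefore cannot simply be deleted from that theorem.

**Example 4.7** (the normal cone does not determine $\gamma$). Let $f=x_1$ and $g=p-x_1$. The sets $\Omega_1=\mathbb R\times\{0\}$ and $\Omega_2=\Omega_1\cup\{x\mid x_2=x_1^2\}$ have the same limiting normal cone at $0$. For $\Omega_1$ we get $\gamma=1$ as in Example 4.5. For $\Omega_2$ we have $S(p)=\{(p,0),(p,p^2)\}$, so $\gamma=0$ by (4.1). This particular map is pseudo-Lipschitz, but Theorem 4.2(b) supplies an admissible family that is unstable.

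## 5. Special cases

The set $\Omega$ is *subsmooth* at $\bar x$ [3] if for every $\eta>0$

$$\langle\nu,y-x\rangle\le\eta|\nu||y-x|\quad\text{for all }x,y\in\Omega\text{ near }\bar x\text{ and }\nu\in N^C(x;\Omega).\tag{5.1}$$

Prox-regular sets and $C^1$ manifolds are subsmooth.

Let $\mathcal K$ be the collection of Painlevé–Kuratowski limits of cones $N^C(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$. Every sequence of closed convex cones has a convergent subsequence, and convergence of such cones implies convergence of their polars [18, Theorem 4.18 and Corollary 11.35].

Suppose (5.1) holds and $N^C(x_k;\Omega)\to K$. Passing to the limit in (5.1) gives $K\subset N(\bar x;\Omega)$ and

$$z_k\in\Omega\setminus\{x_k\},\quad z_k\to\bar x,\quad\frac{z_k-x_k}{|z_k-x_k|}\to v\quad\Longrightarrow\quad v\in K^\circ.\tag{5.2}$$

**Lemma 5.1.** *Let $\Omega$ be subsmooth at $\bar x$. Let $K\in\mathcal K$ and $\nu\in K$, and let $v\in K^\circ$ be a unit vector with $\langle\nu,v\rangle=0$. Then there are $x_k\ne y_k$ in $\Omega$, both tending to $\bar x$, and $K'\in\mathcal K$ such that*
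$$\frac{y_k-x_k}{|y_k-x_k|}\to v,\qquad N^C(x_k;\Omega)\to K,\qquad N^C(y_k;\Omega)\to K',\qquad\nu\in K'\subset v^\perp.$$

*Proof.* Choose $x_k\to\bar x$ with $N^C(x_k;\Omega)\to K$. There are $\nu_k\in N^C(x_k;\Omega)$ and $v_k\in N^C(x_k;\Omega)^\circ$ with $\nu_k\to\nu$ and $v_k\to v$. Since $v_k$ is a Clarke tangent vector, $\operatorname{dist}(x_k+sv_k,\Omega)=o(s)$ as $s\downarrow0$. Hence there are $r_k\downarrow0$ and points of $\Omega$ of the form
$$y_k'=x_k+r_kv+o(r_k),\qquad y_k''=x_k+2r_kv+o(r_k).$$
Let $y_k$ be a point of $\Omega$ nearest to $y_k'+r_k\nu$. Then
$$|y_k-y_k'|^2\le2r_k\langle\nu,y_k-y_k'\rangle.$$
In particular $|y_k-x_k|=O(r_k)$, and (5.1) gives
$$\langle\nu,y_k-y_k'\rangle=\langle\nu_k,y_k-x_k\rangle+o(r_k)\le o(r_k).$$
Thus $y_k=y_k'+o(r_k)$. The vectors $\nu+(y_k'-y_k)/r_k$ are proximal normals at $y_k$ and tend to $\nu$. Along a subsequence, $N^C(y_k;\Omega)\to K'\ni\nu$. Applying (5.2) to the directions from $y_k$ to $x_k$ and to $y_k''$ gives $\pm v\in(K')^\circ$. □

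Call $(D,K)$ a *KKT pair* if $D\subset\bar T$, $|D|\le n$, $K\in\mathcal K$ and
$$0\in C_0+\operatorname{cone}C_D+K.$$

**Proposition 5.2.** *If $\Omega$ is subsmooth at $\bar x$ and* (CQ) *holds, then*

$$\gamma=\min\Big\{\max_{t\in D}\min_{u\in C_t}|\langle u,v\rangle|\ \Big|\ (D,K)\text{ is a KKT pair},\ v\in K^\perp,\ |v|=1\Big\},\tag{5.3}$$

*with $\max\emptyset=0$ and $\min\emptyset=\infty$. In particular,* (E) *fails exactly when there are a KKT pair $(D,K)$ and a hyperplane containing $K$ that meets every $C_t$, $t\in D$.*

*Proof.* A *selection* for $D$ means a choice of $u_i\in C_i$ for $i\in D\cup\{0\}$.

*Step 1: an upper estimate.* Suppose that a selection, convex weights $\lambda_i$, a cone $K\in\mathcal K$, a vector $\nu\in K$ and a unit vector $v\in K^\circ$ satisfy

$$\sum_{i\in D\cup\{0\}}\lambda_iu_i+\nu=0,\qquad\langle\nu,v\rangle=0.\tag{5.4}$$

We claim that

$$\gamma\le\max\{|\langle u_t,v\rangle|\mid t\in D,\ \lambda_t>0\}.\tag{5.5}$$

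Let $0<\kappa<\gamma$, take an arbitrarily small $\varepsilon$ as in (E$_\kappa$), and take $x_k,y_k$ from Lemma 5.1. Put $r_k=|x_k-y_k|$. Since $\nu\in K\cap K'$, (5.1) provides $\rho>0$ such that, for large $k$,
$$\langle\nu,z-w\rangle\le\varepsilon|z-w|\qquad(z\in\Omega\cap\mathbb B(\bar x,\rho),\ w\in\{x_k,y_k\}).$$
Let $z\in\Omega\cap\mathbb B(\bar x,\rho)$ be an $(\varepsilon,\kappa r_k)$-exchange point, say for $(x_k,y_k)$; the other order is handled in the same way. By (5.4), some $i$ with $\lambda_i>0$ satisfies $\langle u_i,z-x_k\rangle+\varepsilon|z-x_k|\ge0$. Definition 3.1 then forces $i\in D$ and
$$-\kappa r_k>\sigma_i^\varepsilon(z-y_k)\ge-|\langle u_i,y_k-x_k\rangle|-\varepsilon r_k.$$
Divide by $r_k$ and let $k\to\infty$, $\varepsilon\downarrow0$ and $\kappa\uparrow\gamma$. This proves (5.5).

*Step 2: the degenerate case.* For a KKT pair with $K^\circ\ne\{0\}$, put
$$\mu(u)=\min_{v\in K^\circ,\ |v|=1}\ \max_{i\in D\cup\{0\}}\langle u_i,v\rangle.$$
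This function is continuous on the convex set of selections. By separation, $\mu(u)\ge0$ if and only if $0\in\operatorname{co}\{u_i\}+K$. The KKT relation therefore provides a selection with $\mu\ge0$.

Suppose some selection has $\mu\le0$. Then some selection has $\mu=0$. For it, choose a minimizing $v$ and a relation $\sum\lambda_iu_i+\nu=0$ with convex weights and $\nu\in K$. Pairing with $v$ gives a vanishing sum of nonpositive terms. So $\langle\nu,v\rangle=0$, and $\langle u_i,v\rangle=0$ whenever $\lambda_i>0$. Step 1 yields $\gamma=0$.

By (CQ), $\lambda_0>0$. With $K'$ from Lemma 5.1, $(\{t\in D\mid\lambda_t>0\},K')$ is a KKT pair for which $v$ gives the value $0$ in (5.3). This proves (5.3) in the present case.

From now on we may assume that

$$\max_{i\in D\cup\{0\}}\langle u_i,v\rangle>0\quad\text{for all KKT pairs, all selections and all unit }v\in K^\circ.\tag{5.6}$$

*Step 3: every value in (5.3) is at least $\gamma$.* Given $(D,K,v)$ as in (5.3), choose $u_t\in C_t$ minimizing $|\langle u_t,v\rangle|$, and any $u_0\in C_0$. By (5.6) and separation, (5.4) holds for suitable $\lambda$ and $\nu$. Apply (5.5).

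It remains to find a value at most $\gamma$ when $\gamma<\infty$. We do so by differentiating a path of solutions.

*Step 4: finite models and their KKT points.* Take $\varepsilon_k,\rho_k,x_k,y_k,r_k,\delta_k$ as in the proof of Theorem 4.2(c); their choice used only $\gamma<\infty$. Write $\Omega_k=\Omega\cap\mathbb B(\bar x,\rho_k)$. Cover $\bar T$ by finitely many nonempty subsets $T_l$, $l\in J_k$, of diameter at most $\varepsilon_k$, where $0\notin J_k$. Suppressing $k$, put
$$A_0=C_0+2\varepsilon_k\mathbb B,\qquad A_l=\operatorname{cl}\operatorname{co}C_{T_l}+2\varepsilon_k\mathbb B.$$
Define $a_l,b_l$ for $l\in J_k\cup\{0\}$ as in (4.7), with $\sup_{t\in T_l}\sigma_t^{\varepsilon_k}$ in place of $\tau_t^k$. Relations (4.8) and (4.9) remain true for these indices. For $s\in[0,1]$, the function
$$c_l^s=(1-s)a_l+sb_l$$
is dominated by the support function of $A_l\subset(L+2)\mathbb B$.

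Call $w\in\Omega_k$ a *KKT point for $s$* if $c_l^s(w)\le0$ for all $l\in J_k$ and
$$0\in A_0+\operatorname{cone}\bigcup_{l\in\Delta}A_l+N^C(w;\Omega)$$
for a set $\Delta\subset J_k$ of at most $n$ indices with $c_l^s(w)=0$.

Every cone in $\mathcal K$ lies in $N(\bar x;\Omega)$. So (CQ) and compactness give $\alpha>0$ such that, for large $k$,

$$|u+\nu|\ge\alpha\quad\text{for }u\in\operatorname{co}\bigcup_{l\in J_k}A_l,\ \ w\in\Omega_k,\ \ \nu\in N^C(w;\Omega).\tag{5.7}$$

The multipliers at KKT points thus sum to at most $(L+2)/\alpha$. Consider any KKT points $w_k$ with index sets $\Delta_k$, as $k\to\infty$. Along a subsequence, $N^C(w_k;\Omega)\to K$ and the sets $T_l$, $l\in\Delta_k$, shrink to the points of a set $D$. Since $t\mapsto C_t$ has closed graph, cluster points of vectors from these $A_l$ lie in the corresponding $C_t$. Hence $(D,K)$ is a KKT pair, which we call a *limit pair*.

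There is $\theta>0$ such that, for large $k$, every KKT point $w$ for any $s$ satisfies

$$\max_{l\in\Delta\cup\{0\}}\big(c_l^s(z)-c_l^s(w)\big)\ge\theta|z-w|\qquad(z\in\Omega_k).\tag{5.8}$$

Indeed, domination gives $c_l^s(z)-c_l^s(w)\ge\langle u_l,z-w\rangle$ for some $u_l\in A_l$. If no such $\theta$ existed, a limit pair and (5.2) would contradict (5.6).

*Step 5: the solution path.* Fix $\Lambda>\max\{(L+2)/\alpha,\ (L+2+\theta)/\theta\}$ and consider the penalty function
$$F_s=c_0^s+\Lambda\max\big(\{0\}\cup\{c_l^s\mid l\in J_k\}\big).$$
By (5.8), every KKT point $w$ for $s$ satisfies

$$F_s(z)\ge F_s(w)+\theta|z-w|\qquad(z\in\Omega_k).\tag{5.9}$$

By (4.9) and $|a_0-b_0|\le(L+2)r_k$, we have $|F_s-F_{s'}|\le Mr_k|s-s'|$ with $M$ independent of $k$.

By (4.8), $x_k$ minimizes $\max_{l\in J_k\cup\{0\}}a_l$ on $\Omega_k$, with value $0$. Thus (2.1), (5.7) and Carathéodory's theorem show that $x_k$ is a KKT point for $s=0$. Likewise $y_k$ is one for $s=1$.

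Let $w$ minimize $F_s$ on $\Omega_k$. From (5.9) at $x_k$ we get $\theta|w-x_k|\le2Mr_k$. Since $x_k,y_k\in\mathbb B(\bar x,\rho_k^3)$, the point $w$ is interior to $\mathbb B(\bar x,\rho_k)$ for large $k$, and (2.1) applies. If $w$ violated a constraint, (5.7) would give $\Lambda\alpha\le L+2$, which is false. So $w$ is feasible and is a KKT point.

By (5.9), the minimizer $w(s)$ is unique and Lipschitz in $s$, with $w(0)=x_k$ and $w(1)=y_k$. Hence there is $s\in(0,1)$ at which $w'(s)$ exists and $|w'(s)|\ge r_k$. Put $w_k=w(s)$ and $v_k=w'(s)/|w'(s)|$, and let $\Delta_k$ be an index set for the KKT point $w_k$. For $l\in\Delta_k$ and all $s'$,
$$\min_{u\in A_l}\langle u,w(s')-w(s)\rangle\le c_l^s(w(s'))\le\delta_k|s'-s|.$$
Letting $s'\to s$ from both sides gives $\min_{u\in A_l}\langle u,\pm v_k\rangle\le\gamma+2\varepsilon_k$. Since $A_l$ is convex,
$$\min_{u\in A_l}|\langle u,v_k\rangle|\le\gamma+2\varepsilon_k.$$
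Applying (5.1) along the path on both sides of $s$ gives $|\langle\nu,v_k\rangle|\le\eta_k|\nu|$ for all $\nu\in N^C(w_k;\Omega)$, with $\eta_k\to0$. Pass to a limit pair $(D,K)$ with $v_k\to v$. Then $v\in K^\perp$, and $(D,K,v)$ has value at most $\gamma$ in (5.3). □

The two sets in Example 4.7 have the same collection $\mathcal K$, so subsmoothness cannot be omitted from Proposition 5.2. The next result covers another class, which includes complementarity and cardinality constraints. It does not require (CQ).

**Proposition 5.3.** *Suppose that $\Omega$ coincides near $\bar x$ with $\bar x+E$, where $E$ is a finite union of convex polyhedral cones. Let $\bar T$ be finite, and let $C_i$ be a polytope for each $i\in\bar I$. Then $\gamma>0$ if and only if*

$$\text{for all distinct }x,y\in E\text{ there is }z\in E\text{ with }\Psi^0(x,y,z)<0.\tag{5.10}$$

*Proof.* Assume $\bar x=0$. Necessity follows from (E) by homogeneity. Suppose (5.10) holds, and put
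$$\Phi(x,y)=\inf_{z\in E}\Psi^0(x,y,z).$$
Theorem 3.2 and homogeneity give $\Phi(0,0)=0$. Consequently $|\Phi(x,y)|\le L(|x|+|y|)$.

Fix a cone of $E$ and choose, for each $i$, one of the two terms in the inner minimum of $\Psi^0$. This expresses $\Phi$ as the minimum of finitely many finite, positively homogeneous value functions of linear programs. So the infimum is attained, and $E\times E$ is a finite union of polyhedral cones on each of which $\Phi$ is linear.

On $E\times E$, the function $\Phi$ is negative off the diagonal and nonpositive on it. Hence, for some $c>0$, the inequality
$$\Phi(x,y)\le-c|x-y|$$
holds at the finitely many generators of these cones. By the triangle inequality it holds on all of $E\times E$.

Let $x\ne y$ be in $E$, let $z$ attain $\Phi(x,y)$, and let $z'$ attain $\Phi(x,z)$. For each $i\in\bar I$, one of $\sigma_i^0(z'-x)$ and $\sigma_i^0(z'-z)$ is at most $-c|x-z|$. Since $\Psi^0(x,y,z)\le0$, subadditivity gives in either case
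$$\min\{\sigma_i^0(z'-x),\sigma_i^0(z'-y)\}\le-c|x-z|.$$
Thus $\Phi(x,y)\le-c|x-z|$, and likewise $\Phi(x,y)\le-c|y-z|$. Therefore
$$\Psi^0(x,y,z)\le-c\max\{|x-y|,|x-z|,|y-z|\},\qquad|z-x|\le\frac Lc(|x|+|y|).$$
This gives (E) with $\varepsilon=c/3$. □

We finally return to the Nürnberger condition.

**Corollary 5.4.** *Let $\Omega$ be a $C^1$ manifold of dimension $m\ge1$ near $\bar x$, with tangent space $Y$ at $\bar x$, and let* (CQ) *hold. Then $\gamma>0$ if and only if no $D\subset\bar T$ with $|D|<m$ satisfies*

$$0\in C_0+\operatorname{cone}C_D+Y^\perp.\tag{5.11}$$

*In that case $1/\gamma=\max\|A^{-1}\|$, where the maximum is over the maps*
$$A\colon Y\to(\mathbb R^D,\|\cdot\|_\infty),\qquad Av=(\langle u_t,v\rangle)_{t\in D},$$
*with $u_t\in C_t$ and $D\subset\bar T$ an $m$-element set satisfying* (5.11).

*Proof.* Here $\mathcal K=\{Y^\perp\}$. If (5.11) holds with $|D|<m$, choose any $u_t\in C_t$, $t\in D$, and a unit $v\in Y$ orthogonal to them. Then (5.3) gives $\gamma=0$.

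Suppose there is no such set, and let $\pi$ be the orthogonal projection onto $Y$. By Carathéodory's theorem, every set satisfying (5.11) contains an $m$-element set satisfying it. So only $m$-element sets are needed in (5.3). Fix one, together with a vector $u_0\in C_0$ occurring in (5.11).

The set of $(u_t)\in\prod_{t\in D}C_t$ with $-\pi u_0\in\operatorname{cone}\{\pi u_t\}$ is nonempty. It is closed, because (CQ) bounds the coefficients. At each of its points the $\pi u_t$ form a basis of $Y$ and all coefficients are positive, since otherwise fewer than $m$ indices would suffice. So the set is also relatively open, and it equals the whole convex product. All the maps $A$ are therefore invertible, and (5.3) gives both assertions. □

For $m=n$ and linear programs with finitely many constraints, this is the expression for the modulus obtained in [6].

**Corollary 5.5.** *Let $\Omega$ be any closed set and let* (CQ) *hold. Suppose that no $D\subset\bar T$ with $|D|<n$ satisfies*

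$$0\in C_0+\operatorname{cone}C_D+N(\bar x;\Omega).\tag{5.12}$$

*Then $\bar x\in\operatorname{int}\Omega$ and $\gamma>0$. If $S$ is inner semicontinuous at $(\bar p,\bar x)$, it has a single-valued Lipschitz localization there and*
$$\operatorname{lip}S(\bar p,\bar x)\le\hbar\max\|A^{-1}\|,$$
*with $A$ as in Corollary 5.4 for $Y=X$.*

*Proof.* By (CQ), $Q=\operatorname{cone}C_{\bar T}$ is a closed convex cone. Corollary 3.3 gives $u_0\in C_0$ such that the connected set $-u_0-N(\bar x;\Omega)$ meets $Q$. Carathéodory's theorem, applied in a supporting hyperplane, places each boundary point of $Q$ in some $\operatorname{cone}C_D$ with $|D|<n$. So $-u_0-N(\bar x;\Omega)$ misses the boundary of $Q$, and hence lies in $Q$.

For $\nu\in N(\bar x;\Omega)$ we get $-u_0/s-\nu\in Q$ for all $s>0$, and therefore $-\nu\in Q$. By (CQ), $\nu=0$. A closed subset of $\mathbb R^n$ has a nonzero limiting normal at each boundary point [18, Exercise 6.19], so $\bar x\in\operatorname{int}\Omega$. Now apply Corollary 5.4 and Theorem 4.2(a). □

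Under assumptions (A1)–(A5) of [12], conditions (B1)–(B3) hold. Upper semicontinuity makes each $C_i$ the convex hull of the limiting subdifferential at the reference point, and prox-regularity makes that of the objective convex. Conditions (i) and (ii) of [12, Theorem 4.2] are then exactly the hypotheses of Corollary 5.5, which therefore contains that theorem.
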